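\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[authoryear,round]{natbib}
\usepackage{amssymb,amsmath,amsthm,array,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}

\title{Superiority Without a Penalty: Characterising the Tasks That Admit a Trainable Superior Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A loss is superior if it never scores a costlier decision better than a cheaper one. The published superior scoring rules obtain this property from a discontinuous penalty, which can select a model but supplies no gradient for training one. We determine, for every finite decision task, when the penalty can be dispensed with. Call a continuous loss trainable if the sublevel sets of its conditional risks are weakly contractible. This covers convex surrogates, continuous proper scoring rules, and every loss on which a descent flow reaches the optimum from all starting points. We prove that a trainable, calibrated, superior loss exists, in any output dimension and with any decoder, if and only if the task splits into independent parts whose graphs of Bayes-optimal ties are trees, and no edge of these trees skips a cost level. An explicit continuous proper scoring rule then does the job, and on a single tree it is strictly proper away from ties. Among classification costs, only certain increasing functions of a tree distance qualify; for every other cost, including $0$--$1$ loss on three or more classes, each continuous calibrated superior loss has a disconnected sublevel set. We also characterise the tasks that admit a convex such loss on $\R^d$. Finally, we determine for every task the least tolerance with which superiority can hold approximately, up to a factor of four and an additive cost gap. For Hamming loss on $m$ labels, every trainable calibrated loss prefers some prediction to another that has at least $(m-2)/4$ fewer errors.
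\end{abstract}

\section{Introduction}
\label{sec:introduction}

In binary classification, one number does three jobs. The logistic loss can be minimised by descent, its minimiser makes the Bayes decision, and its value on an example reveals whether that example was classified correctly. With three classes, each familiar loss gives up one of these. Cross-entropy can score a wrong prediction better than a right one. The multi-class hinge of \citet{crammer2001} orders predictions correctly but is inconsistent. The error rate is consistent and orders predictions correctly, but cannot be descended. This paper asks whether the sacrifice is necessary, and for which tasks.

\citet{ahmadian2025} call the ordering property \textit{superiority}, and restore it to the Brier and logarithmic scores by adding a penalty on misclassification. \citet{ahmadian2026} computes the infimal such penalty and proves that the penalised family is strictly proper. That paper points out that the penalty is discontinuous and has zero gradient almost everywhere, so it enters model selection only, and it leaves general cost matrices open. Both papers fix a base rule and ask what must be added to it. Their results leave room for a differently designed loss that needs no penalty at all, and that could therefore be both trained on and monitored.

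We settle when such a loss exists. The answer can be read from the cost matrix. Join two actions when some distribution of full support makes exactly those two optimal. After the task is split into independent parts, this graph must be a tree, and along each edge the cost of every outcome must stay fixed or move to the next cost level. Ordinal regression with absolute or squared error passes this test, as do hierarchical classification with unit edge lengths and classification with a cheap reject option. Flat multi-class, top-$k$, multi-label and ranking tasks fail it.

The obstruction is topological. Superiority forces a continuous loss to be constant along a decision boundary, at every outcome whose cost changes across that boundary. A cycle in the graph forces three decision regions to meet at nearly optimal outputs. The loss at those outputs is then too rigid for the third action to become suboptimal when it should. When there is no cycle, a weighted average with reciprocal-regret weights gives a proper scoring rule that crosses each boundary at exactly the required constant.

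The contributions are the following, with the first two forming the main theorem.
\begin{itemize}
\item A necessary condition on the task for any trainable, calibrated, superior loss, with no restriction on its form, dimension or decoder.
\item A closed-form continuous proper scoring rule showing that the condition is sufficient.
\item An explicit list of the classification costs that qualify, valid even if trainability is weakened to connectedness of sublevel sets.
\item A characterisation of the tasks for which the loss can be convex on $\R^d$.
\item Upper and lower bounds, for every task, on how closely a trainable calibrated loss can approach superiority.
\end{itemize}

Section~\ref{sec:preliminaries} gives the definitions and Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:necessity} states the characterisation and proves necessity, and Section~\ref{sec:rule} proves sufficiency. Section~\ref{sec:classification} treats classification costs and convex losses, and Section~\ref{sec:approximate} treats approximate superiority. Section~\ref{sec:published} returns to the penalised rules. Sections~\ref{sec:discussion}--\ref{sec:conclusion} discuss the results and their limits.

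\section{Preliminaries}
\label{sec:preliminaries}

Outcomes are $\omega\in\Omega=\{1,\dots,c\}$, with unit vectors $e_\omega$, and $\Delta_c^\circ$ is the open probability simplex. A \textit{task} is a finite set $A$ of actions with cost vectors $\ell_a=(\ell(a,\omega))_\omega\in\R_+^c$. For $Q\in\R_+^c$, not necessarily normalised, the set of Bayes actions is $\Gamma(Q)=\arg\min_a\ip{Q}{\ell_a}$. We call $Q$ \textit{positive} if all its coordinates are. To exclude redundancy, we assume that each action is the only Bayes action for some positive $Q$, and that no outcome has the same cost under all actions. Note that
\begin{equation}
\Gamma(Q+Q')=\Gamma(Q)\cap\Gamma(Q')\quad\text{whenever the right side is non-empty.}
\label{eq:add}
\end{equation}

\textbf{Definition (tie graph).} The graph $G$ on $A$ has an edge $a\sim b$ when $\Gamma(Q)=\{a,b\}$ for some positive $Q$. A \textit{tree task} is a task for which $G$ is a tree.

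The $\ell_a$ are the vertices of the polyhedron $P=\conv\{\ell_a\}+\R_+^c$. A vector $Q$ \textit{exposes} the face of $P$ on which $\ip{Q}{\cdot}$ is least. The bounded faces are those exposed by positive vectors, so the edges of $G$ are the bounded edges of $P$. By the optimality criterion of linear programming, every $a\notin\Gamma(Q)$ has a neighbour $b$ with $\ip{Q}{\ell_b-\ell_a}<0$; in particular $G$ is connected. Each edge vector $\ell_b-\ell_a$ is orthogonal to a positive vector and so has entries of both signs.

\textbf{Definition (direct sum).} A task is the direct sum of tasks $\ell^1,\dots,\ell^k$ on the blocks of a partition $\Omega_1,\dots,\Omega_k$ of $\Omega$ if its actions are the tuples $a=(a_1,\dots,a_k)$ and $\ell(a,\omega)=\ell^i(a_i,\omega)$ for $\omega\in\Omega_i$. We allow $k=1$.

\textbf{Definition (loss, calibration).} A \textit{loss} consists of a convex set $U\subseteq\R^d$, a continuous map $L:U\to\R_+^c$ with coordinates $L(u,\omega)$, and an arbitrary decoder $\delta:U\to A$. Put
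\[
H(Q)=\inf_{u\in U}\ip{Q}{L(u)},\qquad N(Q,\varepsilon)=\{u\in U:\ip{Q}{L(u)}<H(Q)+\varepsilon\}.
\]
The loss is \textit{calibrated} if for every $Q\in\R_+^c$ there is $\varepsilon>0$ with $\delta(N(Q,\varepsilon))\subseteq\Gamma(Q)$. This is the usual condition for consistency \citep{tewari2007,ramaswamy2016}.

A \textit{continuous proper scoring rule} is a loss $S$ with $U=\Delta_c^\circ$, with $\delta(p)\in\Gamma(p)$, and with $\ip{Q}{S(Q)}\le\ip{Q}{S(p)}$ for all $p,Q\in\Delta_c^\circ$. A forecast $p$ is a \textit{tie} if $|\Gamma(p)|>1$.

\textbf{Definition (superiority).} For $r\ge0$, a loss is \textit{$r$-superior} if
\begin{equation}
\ell(\delta(u),\omega)+r<\ell(\delta(u'),\omega')\quad\Longrightarrow\quad L(u,\omega)\le L(u',\omega')
\label{eq:superior}
\end{equation}
for all $u,u'$ and all comparable $\omega,\omega'$. It is \textit{superior} if it is $0$-superior. In the \textit{pooled} reading, which is that of \citet{ahmadian2025}, all outcomes are comparable. In the \textit{classwise} reading, an outcome is comparable only with itself.

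All results hold in either reading unless one is named. The weak inequality in \eqref{eq:superior} makes the negative results stronger; the rule of Section~\ref{sec:rule} satisfies the strict inequality unless both forecasts are ties.

\textbf{Definition (graded task).} Let $V_\omega$ be the set of costs $\ell(a,\omega')$ with $a\in A$ and $\omega'$ comparable with $\omega$. The task is \textit{graded} if, for every edge $a\sim b$ and every $\omega$, no element of $V_\omega$ lies strictly between $\ell(a,\omega)$ and $\ell(b,\omega)$.

\textbf{Example.} Take $0$--$1$ loss on $c\ge3$ classes, with an extra reject action of constant cost $\alpha\in(0,1-1/c)$. A class can be Bayes only if its probability is at least $1-\alpha$. For $\alpha\le\frac12$, therefore, $G$ is a star centred on rejection, and it is graded with levels $0,\alpha,1$. For $\alpha>\frac12$ any two classes are adjacent, and their edge skips the level $\alpha$.

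\textbf{Definition (trainability).} A loss is \textit{valley-free} if every $N(Q,\varepsilon)$ is path-connected. It is \textit{trainable} if every $N(Q,\varepsilon)$ is weakly contractible: each continuous map into it from a sphere, of any dimension $k\ge0$, extends to the ball.

\begin{lemma}
\label{lem:trainable}
A loss is trainable in each of these cases: (i) every $L(\cdot,\omega)$ is convex; (ii) it is a continuous proper scoring rule; (iii) for each $Q$ there is a continuous $\Phi:U\times[0,\infty)\to U$ with $\Phi(u,0)=u$ such that, for all $u$, $\ip{Q}{L(\Phi(u,t))}$ is non-increasing in $t$ and tends to $H(Q)$.
\end{lemma}

\textit{Proof.} For $Q=0$, and in case (i), the set $N(Q,\varepsilon)$ is convex.

(ii) Normalise $Q$ and put $p_t=(1-t)p+tQ$. For $s<t<1$, the affine function $\tau\mapsto\ip{p_\tau}{S(p_s)-S(p_t)}$ is non-positive at $s$ and non-negative at $t$, hence non-negative at $1$. So $\ip{Q}{S(p_t)}$ is non-increasing in $t$, a standard fact \citep[cf.][]{fissler2019}. Fix $p'\in N(Q,\varepsilon)$. Then
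\[
t\ip{Q}{S(p_t)}\le\ip{p_t}{S(p_t)}\le t\ip{Q}{S(p')}+(1-t)\|S(p')\|_\infty .
\]
For $t$ near $1$, the convex set $(1-t)\Delta_c^\circ+tQ$ therefore lies in $N(Q,\varepsilon)$, and $p\mapsto p_t$ deforms $N(Q,\varepsilon)$ within itself into that set.

(iii) Extend the given map to the ball inside the convex set $U$. By compactness, $\Phi$ carries the whole ball into $N(Q,\varepsilon)$ at some finite time. The sphere stays in $N(Q,\varepsilon)$ throughout. $\square$

We use three classical results. \textit{Stiemke's lemma} \citep{stiemke1915}: vectors $d,d'$ have no common positive orthogonal vector if and only if some combination $\alpha d+\beta d'$ is non-negative and non-zero. \textit{The KKM lemma} \citep{kkm1929}: if closed sets $C_0,C_1,C_2$ cover a triangle, $C_i$ contains vertex $i$, and $C_i\cup C_j$ contains side $ij$, then the three sets have a common point. \textit{Kakutani's theorem} \citep{kakutani1941}: a correspondence from a non-empty compact convex Euclidean set to itself, with closed graph and non-empty convex values, has a fixed point.

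\section{Related work}
\label{sec:related}

Three lines of work bear on the question.

\subsection{Losses whose values track a decision metric}

Superiority and its penalties are due to \citet{ahmadian2025} and \citet{ahmadian2026}, within the theory of proper scoring rules \citep{gneiting2007}. \citet{chen2026} pursue a related aim in survival analysis. They want the value of the training loss to track the concordance index, and show that likelihood losses fail to do so. Their requirement concerns an aggregate metric, and ours concerns individual predictions.

\subsection{Consistency of margin losses}

In the binary case, decreasing margin losses are superior and many are calibrated \citep{bartlett2006}. The Crammer--Singer hinge and related convex functions of the multi-class margin are not calibrated \citep{zhang2004,tewari2007,liu2007}. \citet{nowak2022} give a restrictive necessary condition for consistency of the structured hinge, with a positive result for tree metrics. \citet{fei2026} show that, among tree metrics, its argmax decoder is consistent exactly for paths. These are the closest negative results to ours. Each concerns a specified family of losses, whereas we assume only the ordering property and quantify over all losses and decoders. Calibrated surrogates for tree distances, and for reject costs at most $\frac12$, appear in \citet{ramaswamy2015,ramaswamy2018}, without an ordering requirement.

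\subsection{The geometry of finite tasks}

\citet{lambert2009} show that ordered answers can be rewarded for accuracy, in expectation, when their cells are slices of the simplex. Such orderable tasks have one-dimensional convex surrogates \citep{finocchiaro2020,khurana2025}. Our convex construction for paths uses the same interpolation idea, and the decoder in Section~\ref{sec:approximate} adapts the thickened link of \citet{finocchiaro2024}. Table~\ref{tab:related} summarises the comparison.

\begin{table}[htbp]
\centering
\caption{The closest earlier results.}
\label{tab:related}
\begin{tabularx}{\textwidth}{YYYY}
\hline
Work & Tasks & Losses & Question answered\\
\hline
\citet{ahmadian2026} & $0$--$1$ & Brier, logarithmic & Infimal penalty\\
\citet{zhang2004} & $0$--$1$ & Specified families & Calibration\\
\citet{nowak2022} & Symmetric costs & Max-margin & Calibration\\
\citet{finocchiaro2020} & All finite & Polyhedral & Output dimension\\
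This paper & All finite & All trainable & Calibration together with superiority\\
\hline
\end{tabularx}
\end{table}

\section{Superiority forces a tree}
\label{sec:necessity}

\subsection{The characterisation}

\begin{theorem}
\label{thm:main}
For every task, the following are equivalent.
\begin{itemize}
\item[(a)] There is a calibrated, superior, continuous proper scoring rule.
\item[(b)] There is a calibrated, superior, trainable loss.
\item[(c)] The task is graded and is a direct sum of tree tasks.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:trainable} gives (a)$\Rightarrow$(b). This section proves (b)$\Rightarrow$(c), using only that the sets $N(Q,\varepsilon)$ are path-connected and simply connected. Section~\ref{sec:rule} proves (c)$\Rightarrow$(a).

\subsection{Decision regions}

Let $R_a$ be the closure in $U$ of $\delta^{-1}(a)$. For $\sigma\subseteq A$, put $R_\sigma=\bigcap_{a\in\sigma}R_a$ and $H_\sigma(Q)=\inf_{u\in R_\sigma}\ip{Q}{L(u)}$; we write $R_{ab}$, $H_{ab}$ and so on. Then $H=\min_aH_a$. By continuity, \eqref{eq:superior} remains valid when $\delta(u)$ and $\delta(u')$ are replaced by any actions whose regions contain $u$ and $u'$.

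\begin{lemma}
\label{lem:regions}
Let the loss be calibrated and valley-free.
\begin{itemize}
\item[(i)] $H$ is continuous on $\R_+^c$, and so is $H_\sigma$ if $R_\sigma\ne\emptyset$.
\item[(ii)] $H_a(Q)=H(Q)$ if and only if $a\in\Gamma(Q)$.
\item[(iii)] If $a\sim b$ and $a,b\in\Gamma(Q)$, then $H_{ab}(Q)=H(Q)$. In particular $R_{ab}\ne\emptyset$ for every edge.
\item[(iv)] If $a\sim b$ and $\ell(a,\omega)\ne\ell(b,\omega)$, then $L(\cdot,\omega)$ is not constant on $R_a$.
\end{itemize}
\end{lemma}

\textit{Proof.} (i) An infimum of linear functions is upper semicontinuous. For $0<\eta<1$, every $Q'\in\R_+^c$ near $Q$ satisfies $Q'\ge(1-\eta)Q$. Since $L\ge0$, this gives lower semicontinuity.

(ii) Calibration and continuity of $L$ give $H_a(Q)>H(Q)$ for $a\notin\Gamma(Q)$. Hence $H_a=H$ wherever $\Gamma=\{a\}$. For general $a\in\Gamma(Q)$, choose $Q_a$ with $\Gamma(Q_a)=\{a\}$, apply this to $Q+tQ_a$ using \eqref{eq:add}, and let $t\downarrow0$.

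(iii) Suppose first that $\Gamma(Q)=\{a,b\}$. For small $\varepsilon$, the connected set $N(Q,\varepsilon)$ is covered by the closed sets $R_a,R_b$ and meets both, so it meets $R_{ab}$. The general case follows by the same limiting argument as in (ii).

(iv) Take positive $Q$ with $\Gamma(Q)=\{a,b\}$. For small $t$ of the appropriate sign, $Q'=Q+te_\omega$ has $\Gamma(Q')=\{a\}$. If $L(\cdot,\omega)\equiv z$ on $R_a$, then
\[
H(Q')=H_a(Q')=H_a(Q)+tz=H_{ab}(Q)+tz=H_{ab}(Q')\ge H_b(Q'),
\]
which contradicts (ii). $\square$

\begin{lemma}
\label{lem:pin}
Suppose $R_{ab}\ne\emptyset$.
\begin{itemize}
\item[(i)] If the loss is superior and $\ell(a,\omega)\ne\ell(b,\omega)$, then $L(\cdot,\omega)$ is constant on $R_{ab}$.
\item[(ii)] If the loss is calibrated, valley-free and $r$-superior, then no $v\in V_\omega$ satisfies $\ell(a,\omega)+r<v<\ell(b,\omega)-r$.
\end{itemize}
In particular, a task with a calibrated, valley-free, superior loss is graded.
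\end{lemma}

\textit{Proof.} (i) Any two points of $R_{ab}$ can be compared by \eqref{eq:superior} in both orders.

(ii) Suppose such a $v=\ell(a',\omega')$ exists, with $\omega'$ comparable with $\omega$. The graph is connected and $\ell(\cdot,\omega')$ is not constant, so we may choose $a'$ to have a neighbour of different cost at $\omega'$. For $u_0\in R_{ab}$ and every $u\in R_{a'}$, \eqref{eq:superior} gives $L(u_0,\omega)\le L(u,\omega')\le L(u_0,\omega)$. This contradicts Lemma~\ref{lem:regions}(iv). The last claim follows from Lemma~\ref{lem:regions}(iii). $\square$

\subsection{A cycle makes three regions meet}

\begin{lemma}
\label{lem:triple}
Let the loss be calibrated and valley-free. Suppose the edge $a\sim b$ lies on a cycle of $G$ contained in $\Gamma(Q)$, and $N(Q,\varepsilon)$ is simply connected; $Q=0$ is allowed. Then $N(Q,\varepsilon)$ meets $R_{abb'}$ for some $b'\notin\{a,b\}$.
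\end{lemma}

\textit{Proof.} Write the cycle as $a=a_0,\ b=a_1,\ a_2,\dots,a_n=a_0$, with $n\ge3$. Choose positive $Q_k$ exposing $a_k$, with $Q_n=Q_0$. Join $Q_k$ to $Q_{k+1}$ by two segments, through a positive vector exposing the edge between them. By \eqref{eq:add}, $\Gamma\subseteq\{a_k,a_{k+1}\}$ along this $k$th leg. Replace each point $Q'$ of the closed path by $Q+tQ'$. This leaves its Bayes actions unchanged, and for small $t>0$ we have $H<H(Q)+\varepsilon$ along the new path.

To each $Q'$ on the new path attach a set $N_{Q'}=N(Q',\varepsilon')$. Take $\varepsilon'$ so small that $\delta(N_{Q'})\subseteq\Gamma(Q')$ and $H(Q')+\varepsilon'<H(Q)+\varepsilon$. Since $Q'\ge Q$, we have $N_{Q'}\subseteq N(Q,\varepsilon)$. As $Q''\to Q'$, we have $Q''\ge(1-o(1))Q'$ and $H(Q'')\to H(Q')$. Thus, for $Q''$ near $Q'$, all sufficiently good outputs for $Q''$ lie in $N_{Q'}$, and $N_{Q''}$ meets $N_{Q'}$. In the union of the sets attached to one leg, the path component containing $N_{Q'}$ is therefore locally constant in $Q'$. So this union is path-connected.

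Choose $u_k$ in the set attached to $Q+tQ_k$, with $u_n=u_0$. Then $u_k\in R_{a_k}$, and $u_k$ is joined to $u_{k+1}$ by a path in $N(Q,\varepsilon)\cap(R_{a_k}\cup R_{a_{k+1}})$. Regard the resulting loop as a map from the boundary of a triangle, with the vertices sent to $u_0,u_1,u_2$. Extend it to the triangle within $N(Q,\varepsilon)$. The preimages of $R_a$, $R_b$ and $\bigcup_{b'\notin\{a,b\}}R_{b'}$ satisfy the hypotheses of the KKM lemma. $\square$

\begin{proposition}
\label{prop:rectangle}
Under condition (b) of Theorem~\ref{thm:main}, every bounded two-dimensional face of $P$ is a parallelogram whose two edge vectors have disjoint supports.
\end{proposition}

\textit{Proof.} Let positive $Q$ expose the face. Let $a\sim b$ be one of its sides, $d=\ell_b-\ell_a$, and $D$ the support of $d$. Apply Lemma~\ref{lem:triple} with $\varepsilon\downarrow0$. Since $A$ is finite, some $b'\notin\{a,b\}$ has $H_{abb'}(Q)=H(Q)$.

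Let $h$ be supported on $D$, with $\ip{h}{d}=0$. We claim that $h$ is orthogonal to the plane of the face. Otherwise, after a change of sign, $\ip{h}{\cdot}$ is minimised over the face exactly on the side $ab$. Then $Q'=Q+th$ is positive and has $\Gamma(Q')=\{a,b\}$ for small $t>0$. By Lemma~\ref{lem:pin}(i), $\ip{h}{L(u)}$ equals a constant $z$ on $R_{ab}\supseteq R_{abb'}$. Using Lemma~\ref{lem:regions}(iii) at $Q$ and at $Q'$,
\[
H_{b'}(Q')\le H_{abb'}(Q')=H(Q)+tz=H_{ab}(Q')=H(Q').
\]
Hence $b'\in\Gamma(Q')$, a contradiction.

By the claim, the vector $d'$ of any other side restricts on $D$ to a multiple of $d$. If its support $D'$ meets $D$, the multiple is non-zero, so $D\subseteq D'$. By symmetry $D'=D$, and $d'$ is parallel to $d$. Thus non-parallel sides have disjoint supports. Three such vectors would be linearly independent, so the polygon has only two edge directions. $\square$

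\subsection{From parallelograms to trees}

\begin{proposition}
\label{prop:sum}
A task satisfying the conclusion of Proposition~\ref{prop:rectangle} is a direct sum of tree tasks.
\end{proposition}

\textit{Proof.} The positive vectors that expose faces of dimension at least three lie in a finite union $Z$ of subspaces of dimension at most $c-3$.

\textit{Step 1: ties fill whole hyperplanes.} Fix an edge vector $d$, and let $\Pi$ be the set of positive vectors orthogonal to $d$. Let $F$ consist of those $Q\in\Pi$ whose exposed face contains an edge with vector $\pm d$. Then $F$ is closed in $\Pi$ and has non-empty interior there. A point of $F\setminus Z$ exposes such an edge, or a parallelogram with two such sides. Nearby points of $\Pi$ expose subfaces of that face and are orthogonal to $d$, so they also lie in $F$. Since $\Pi$ is relatively open and convex of dimension $c-1$, the set $\Pi\setminus Z$ is connected and dense in $\Pi$. Hence $F=\Pi$.

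It follows that parallel edges have the same vector up to sign. List the edge vectors, up to sign, as $d_1,\dots,d_n$, with hyperplanes $\Pi_1,\dots,\Pi_n$. Their union is the set of positive $Q$ with $|\Gamma(Q)|>1$, and the chambers they cut out correspond bijectively to the actions. Crossing $\Pi_j$ alone changes the cost vector by $\pm d_j$. So there is a fixed vector $x_0$ such that, off the hyperplanes, the Bayes action for $Q$ has cost vector
\begin{equation}
x_0+\sum_{j:\,\ip{Q}{d_j}<0}d_j .
\label{eq:chambers}
\end{equation}

\textit{Step 2: overlap is transitive.} Say that $d_j,d_k$ \textit{overlap} if their supports meet. For $j\ne k$, they overlap if and only if $\Pi_j\cap\Pi_k=\emptyset$. Indeed, a non-empty intersection has dimension $c-2$, so it contains a point outside $Z$. That point exposes a parallelogram with edge vectors $d_j,d_k$, whose supports are disjoint. Conversely, two vectors with disjoint supports, each having entries of both signs, have a common positive orthogonal vector.

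Let $d_j$ overlap $d_k$ and $d_m$, with $j,k,m$ distinct. By Stiemke's lemma, after choosing the sign of $d_j$, there are non-negative non-zero vectors $d_j+\beta d_k$ and $\pm d_j+\beta'd_m$. If the sign is plus, both $d_k$ and $d_m$ are non-zero wherever $d_j$ is negative. If it is minus, the sum $\beta d_k+\beta'd_m$ is non-negative and non-zero, so $\Pi_k\cap\Pi_m=\emptyset$. In either case $d_k,d_m$ overlap.

\textit{Step 3: the summands.} For each overlap class, let $\Omega_i$ be the union of its supports. These sets partition $\Omega$, because no outcome has constant cost. The restriction of \eqref{eq:chambers} to $\Omega_i$ depends only on the restriction of $Q$ to $\Omega_i$, and these restrictions can be chosen independently. So the task is a direct sum. Within one summand the hyperplanes are pairwise disjoint. Each therefore borders exactly two chambers and gives the only edge between its two sides. A connected graph in which every edge is a bridge is a tree. $\square$

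Together with Lemma~\ref{lem:pin}, this proves (b)$\Rightarrow$(c). We record one property of tree tasks for later use.

\begin{lemma}
\label{lem:exclusive}
In a tree task, $|\Gamma(Q)|\le2$ for positive $Q$. If $b,b'$ are distinct neighbours of $a$, then
\begin{equation}
\lambda(\ell_b-\ell_a)+(\ell_{b'}-\ell_a)\ge0\quad\text{for some }\lambda>0 .
\label{eq:exclusive}
\end{equation}
Consequently, for any $Q\in\R_+^c$, if one neighbour of $a$ has smaller expected cost than $a$, then every other neighbour has larger expected cost than $a$.
\end{lemma}

\textit{Proof.} A bounded face of dimension at least two contains a cycle, so there is none. This gives the first claim. It also makes Step 1 above applicable, with pairwise disjoint hyperplanes, one for each edge. Stiemke's lemma gives a non-negative non-zero vector $\alpha(\ell_b-\ell_a)+\beta(\ell_{b'}-\ell_a)$. Pairing it with a positive vector exposing the edge $ab$ shows $\beta>0$. Likewise $\alpha>0$. $\square$

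\section{The harmonic rule and its propriety}
\label{sec:rule}

\subsection{The rule}

Fix a tree task, and fix $\kappa>0$ no larger than the smallest positive difference between two costs. The \textit{moves} at an action $a$ are the vectors
\[
M_a=\{\ell_b-\ell_a:b\sim a\}\cup\{\kappa e_\omega:\omega\in\Omega\}.
\]
If $p\in\Delta_c^\circ$ has $\Gamma(p)=\{a\}$, then $\ip{p}{m}>0$ for every $m\in M_a$, and we define
\begin{equation}
S(p)=\ell_a+\frac12\sum_{m\in M_a}\theta_m(p)^2\,m,
\qquad
\theta_m(p)=\frac{1/\ip{p}{m}}{\sum_{m'\in M_a}1/\ip{p}{m'}} .
\label{eq:rule}
\end{equation}
If $\Gamma(p)=\{a,b\}$, we define $S(p)=\frac12(\ell_a+\ell_b)$. The decoder may break ties in any way. We call $S$ the \textit{harmonic rule}.

\subsection{Propriety and superiority}

\begin{theorem}
\label{thm:rule}
For every tree task, $S$ is a bounded, calibrated, continuous proper scoring rule. If $Q\in\Delta_c^\circ$ is not a tie, then $Q$ is the unique optimal forecast under $Q$. If the task is graded, $S$ is superior, with strict inequality in \eqref{eq:superior} unless both forecasts are ties.
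\end{theorem}

\textit{Proof.} For a probability vector $\theta$ on $M_a$, put
\[
\Lambda_a(\theta)=\ell_a+\tfrac12\sum_m\theta_m^2\,m,\qquad
E_a(Q)=\min_\theta\ip{Q}{\Lambda_a(\theta)},\qquad E=\min_aE_a .
\]
These vectors are bounded, and non-negative because each dominates a convex combination of cost vectors. For every $a\in\Gamma(p)$, the vector $S(p)$ has the form $\Lambda_a(\theta)$.

\textit{Continuity.} Let $p$ tend to a tie between $a$ and $b$, with $\Gamma(p)=\{a\}$. Then $\ip{p}{\ell_b-\ell_a}\to0$, while $\ip{p}{m}$ has a positive limit for every other move. So the weight on $\ell_b-\ell_a$ tends to $1$, and $S(p)\to\frac12(\ell_a+\ell_b)$.

\textit{Only Bayes actions attain $E$.} Let $Q\in\R_+^c$ and $a\notin\Gamma(Q)$. Some neighbour $b$ has $q=\ip{Q}{\ell_b-\ell_a}<0$. By Lemma~\ref{lem:exclusive}, all other moves at $a$ have $\ip{Q}{m}\ge0$. Hence $E_a(Q)\ge\ip{Q}{\ell_a}+q/2$. At $b$, put weight $1-\beta$ on $\ell_a-\ell_b$ and weight $\beta$ on $\kappa e_1$. For small $\beta>0$ this gives
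\begin{equation}
E_b(Q)\le\ip{Q}{\ell_a}+q/2+\beta q+O(\beta^2)<E_a(Q).
\label{eq:improve}
\end{equation}

\textit{Propriety.} Let $Q\in\Delta_c^\circ$. If $\Gamma(Q)=\{a\}$, the Cauchy--Schwarz inequality gives
\[
\sum_m\theta_m^2\ip{Q}{m}\ge\Big(\sum_m1/\ip{Q}{m}\Big)^{-1},
\]
with equality exactly at $\theta=\theta(Q)$. If $\Gamma(Q)=\{a,b\}$, then $E_a(Q)=E_b(Q)=\ip{Q}{\ell_a}$. In both cases \eqref{eq:improve} yields $\ip{Q}{S(Q)}=E(Q)\le\ip{Q}{S(p)}$ for all $p$.

Suppose $\Gamma(Q)=\{a\}$ and $p$ is optimal. By \eqref{eq:improve}, $\Gamma(p)=\{a\}$, and then $\theta(p)=\theta(Q)$. The weights on the moves $\kappa e_\omega$ are proportional to $1/p_\omega$, so $p=Q$.

\textit{Calibration.} Let $Q$ lie in the closed simplex. As $p\to Q$, we have $\ip{Q}{S(p)}=E(p)+\ip{Q-p}{S(p)}\to E(Q)$. So $H(Q)=E(Q)$. Every forecast decoded as $a\notin\Gamma(Q)$ has expected score at least $E_a(Q)$, which exceeds $E(Q)$ by \eqref{eq:improve}.

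\textit{Superiority.} Let $v=\ell(\delta(p),\omega)<v'=\ell(\delta(p'),\omega')$, with $\omega,\omega'$ comparable. Let $v^+$ be the successor of $v$, and $v^-$ the predecessor of $v'$, in $V_\omega=V_{\omega'}$. By gradedness and the choice of $\kappa$, each move at $\delta(p)$ has $m_\omega\le v^+-v$, and each move at $\delta(p')$ has $m_{\omega'}\ge v^--v'$. Since $\sum_m\theta_m^2\le1$,
\[
S(p,\omega)\le\tfrac12(v+v^+)\le\tfrac12(v^-+v')\le S(p',\omega').
\]
Away from ties $\sum_m\theta_m^2<1$, which makes the corresponding outer inequality strict. $\square$

For a graded direct sum of tree tasks, score an outcome in $\Omega_i$ by the harmonic rule of the $i$th summand, applied to $p$ conditioned on $\Omega_i$. Choose $\kappa$ for the whole task. Expected scores add over blocks, so the result is continuous, proper and calibrated. Each edge of a summand gives edges of $G$, so the superiority argument applies unchanged. This proves (c)$\Rightarrow$(a) and completes the proof of Theorem~\ref{thm:main}.

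\textbf{Remark 1 (no flat regions).} At a forecast $p$ that is not a tie, differentiating \eqref{eq:rule} shows that the derivative of $\ip{Q}{S(\cdot)}$ in the direction $Q-p$ equals
\[
-\Big(\sum_m1/\ip{p}{m}\Big)^{-1}\operatorname{Var}_{m\sim\theta(p)}\frac{\ip{Q}{m}}{\ip{p}{m}} .
\]
For a distribution $Q\ne p$ this is strictly negative, because the ratios $Q_\omega/p_\omega$ are not all equal.

\section{Classification costs and convex losses}
\label{sec:classification}

\subsection{Classification costs}

A \textit{classification task} has $A=\Omega$, with $\ell(\omega,\omega)=0$ and $\ell(a,\omega)>0$ for $a\ne\omega$. No symmetry is assumed. For these tasks the criterion becomes explicit, and connectedness of the sublevel sets is enough to force it.

\begin{theorem}
\label{thm:classification}
For a classification task, the conditions of Theorem~\ref{thm:main} are also equivalent to each of the following.
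\begin{itemize}
\item[(d)] There is a calibrated, superior, valley-free loss.
\item[(e)] There are a tree $T$ on the classes and strictly increasing sequences $f_\omega$ with $f_\omega(0)=0$, all equal in the pooled reading, such that $\ell(a,\omega)=f_\omega(\dist_T(a,\omega))$ and the increments $g_\omega(i)=f_\omega(i)-f_\omega(i-1)$ satisfy
\begin{equation}
g_\omega(i)\,g_{\omega'}(j)\le g_\omega(i+1)\,g_{\omega'}(j+1)
\quad\text{whenever } i,j\ge1,\ i+j=\dist_T(\omega,\omega').
\label{eq:increments}
\end{equation}
\end{itemize}
Here $\dist_T$ counts edges. When these conditions hold, $G=T$. Inequality \eqref{eq:increments} is automatic if every $f_\omega$ is convex.
\end{theorem}

\textit{Proof.} We first show that, for costs of the stated form, \eqref{eq:increments} is equivalent to \eqref{eq:exclusive} for all distinct $T$-neighbours $b,b'$ of every vertex $a$. At an outcome $\omega$ in the branch of $b$, at distance $i$ from $a$, inequality \eqref{eq:exclusive} reads $\lambda\le g_\omega(i+1)/g_\omega(i)$. At an outcome $\omega'$ in the branch of $b'$, at distance $j$, it reads $\lambda\ge g_{\omega'}(j)/g_{\omega'}(j+1)$. At every other outcome, including $a$, it holds strictly. A suitable $\lambda$ exists exactly when each lower bound is at most each upper bound, and these comparisons are \eqref{eq:increments}.

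(b)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(e). The task is graded by Lemma~\ref{lem:pin}. Suppose an edge $a\sim b$ lies on a cycle. Since $N(0,\varepsilon)=U$ is convex, Lemma~\ref{lem:triple} with $Q=0$ gives a point $u\in R_{abb'}$, with $b'\notin\{a,b\}$. By gradedness, $\ell(b,a)$ is the least positive cost at outcome $a$, and $\ell(a,b)$ is the least at outcome $b$. Put
\[
Q=e_a/\ell(b,a)+e_b/\ell(a,b).
\]
Actions $a,b$ have expected cost $1$ and all others at least $2$, so $\Gamma(Q)=\{a,b\}$. By Lemma~\ref{lem:pin}(i), $\ip{Q}{L(\cdot)}$ is constant on $R_{ab}$. Hence $\ip{Q}{L(u)}=H_{ab}(Q)=H(Q)$, which forces $b'\in\Gamma(Q)$, a contradiction.

Thus $G$ is a tree $T$. Along a path leaving $\omega$, the first step raises $\ell(\cdot,\omega)$. By Lemma~\ref{lem:exclusive} with $Q=e_\omega$, so does every later step. By gradedness, each step moves to the next element of $V_\omega$. So the costs have the stated form, with $f_\omega$ enumerating $V_\omega$, and Lemma~\ref{lem:exclusive} gives \eqref{eq:increments}.

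(e)$\Rightarrow$(c). Let $Q$ be positive and $a\in\Gamma(Q)$. Along a path in $T$ leaving $a$, the first step does not lower the expected cost. Since \eqref{eq:exclusive} holds and is strict in one coordinate, every later step strictly raises it. So any two Bayes actions are adjacent in $T$. As $G$ is connected, $G=T$. Adjacent vertices have distances from $\omega$ differing by one, so the task is graded. $\square$

\begin{corollary}
\label{cor:zeroone}
For $0$--$1$ loss with $c\ge3$, every continuous, calibrated, superior loss has a conditional risk with a sublevel set that is not path-connected.
\end{corollary}

\textit{Proof.} A tree on three or more vertices has a pair at distance two, so (e) would require two distinct positive costs. $\square$

For instance, every loss $\phi(u_\omega-\max_{j\ne\omega}u_j)$, with $\phi\ge0$ continuous and non-increasing, is superior under argmax decoding. For convex $\phi$, the corollary recovers the known inconsistency \citep{zhang2004}. For any other $\phi$, consistency can be obtained only with a disconnected sublevel set.

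\subsection{Convex losses}

\begin{theorem}
\label{thm:convex}
A convex, calibrated, superior loss with $U=\R^d$ exists for some $d$ if and only if the task is graded, is a direct sum of tasks whose tie graphs are paths, and satisfies the following end condition. If $a$ is an end of one of the paths, $b$ is its neighbour, and $\ell(a,\omega)>\ell(b,\omega)$, then $\ell(a,\omega)=\max V_\omega$. One output per summand then suffices.
\end{theorem}

\textit{Proof.} \textit{Necessity.} By Theorem~\ref{thm:main}, the task is a graded direct sum of trees. Restricting $L$ and $\delta$ to one summand preserves convexity, calibration and superiority, and we work in that summand.

By Lemma~\ref{lem:exclusive}, a cost $\ell(\cdot,\omega)$ that rises on one step of a path rises on all later steps. Lemma~\ref{lem:pin}(ii) therefore shows that non-adjacent actions have disjoint regions. So the sets $R_{ab}$, one for each edge, are pairwise disjoint, and $\delta$ is locally constant off their union.

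Fix an edge $a\sim b$. Choose $\omega$ at which $a$ is cheaper and $\omega'$ at which $b$ is cheaper. Let $z,z'$ be the constant values of $L(\cdot,\omega),L(\cdot,\omega')$ on $R_{ab}$, and consider the open convex sets
\[
O=\{L(\cdot,\omega)<z\},\qquad O'=\{L(\cdot,\omega')<z'\}.
\]
On $R_a$, the function $L(\cdot,\omega)$ is at most $z$ and is not constant, so $O\ne\emptyset$. Every action on $b$'s side of the edge costs more than $a$ at $\omega$, so by superiority $\delta(O)$ lies on $a$'s side. Symmetrically, $O'\ne\emptyset$ and $\delta(O')$ lies on $b$'s side. A hyperplane therefore separates $O$ from $O'$. By convexity, $R_{ab}$ lies in the closure of both sets, hence in this hyperplane. Removing $R_{ab}$ disconnects $O$ from $O'$, which no proper subset of a hyperplane can do. So $R_{ab}$ is the whole hyperplane.

If there are $n$ edges, these $n$ disjoint hyperplanes are parallel and cut $\R^d$ into $n+1$ open pieces. By Lemma~\ref{lem:regions}(ii), each of the $n+1$ actions is decoded at a point lying in no other region. So each action occupies one piece, $G$ is a path, and the region of an end action $a$ is a closed half-space. If $\ell(a,\omega)>\ell(b,\omega)$ for its neighbour $b$, then on this half-space the convex function $L(\cdot,\omega)$ is non-constant and is least on the boundary. It is therefore unbounded there, and superiority for the whole task forces $\ell(a,\omega)=\max V_\omega$.

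\textit{Sufficiency.} For a path $a_0,\dots,a_n$, put $d_k=\ell_{a_k}-\ell_{a_{k-1}}$. By \eqref{eq:exclusive} there are $\alpha_k>0$ with $\alpha_1d_1\le\dots\le\alpha_nd_n$. Choose knots with $u_k-u_{k-1}=1/\alpha_k$, set $L(u_k)=\ell_{a_k}$, and interpolate linearly. Extend with slope $\min(\alpha_1d_1,0)$ on the left and $\max(\alpha_nd_n,0)$ on the right, coordinatewise. Decode to a nearest knot.

The loss is convex and non-negative. If $a_k$ is not Bayes, a neighbouring knot has strictly smaller risk. By convexity, the risk on $R_{a_k}$ is then at least its value midway between those two knots, which exceeds $H(Q)$. So the loss is calibrated. On $[u_0,u_n]$, gradedness keeps each value of $L$ between the midpoints separating its cost from the adjacent cost levels. Outside this interval, a coordinate changes only by increasing, and only where its cost is already maximal. So the loss is superior. For a direct sum, use one such output for each summand. $\square$

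Without the end condition, the same construction still works on the interval $[u_0,u_n]$. For a classification task whose graph is the path $1,\dots,c$, the end condition at $a=1$, $\omega=2$ forces $c=2$ in the pooled reading and $c\le3$ in the classwise reading.

Table~\ref{tab:tasks} applies the criteria. For Hamming and Kendall costs, the pairs at least positive cost form a graph with cycles, contradicting (e). The tie graph of top-$k$ error contains a triangle, whereas that of a direct sum of trees is bipartite.

\begin{table}[htbp]
\centering
\caption{Existence of a calibrated superior loss, in either reading.}
\label{tab:tasks}
\begin{tabular}{lcc}
\hline
Task & Trainable & Convex on $\R^d$\\
\hline
$0$--$1$ loss, $c=2$ & yes & yes\\
$0$--$1$ loss, $c\ge3$ & no & no\\
Top-$k$ error, $1\le k<c$, $c\ge3$ & no & no\\
Hamming loss, at least two labels & no & no\\
Kendall distance, at least three items & no & no\\
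Reject cost $\frac12<\alpha<1-\frac1c$ & no & no\\
Reject cost $0<\alpha\le\frac12$, $c\ge3$ & yes & no\\
Ordinal cost $|a-\omega|$ or $(a-\omega)^2$, $c\ge4$ & yes & no (yes on an interval)\\
Distance in a branching tree with unit edges & yes & no\\
\hline
\end{tabular}
\end{table}

\section{Approximate superiority}
\label{sec:approximate}

\subsection{The rounding radius}

A task that fails the criterion might still admit a loss that misorders only predictions of similar cost. This is governed by how well an optimal randomised action can be rounded to a deterministic one. Define
\[
W=\max_{F}\ \max_{x\in F}\ \min_{a:\,\ell_a\in F}\|x-\ell_a\|_\infty ,
\]
where $F$ ranges over the bounded faces of $P$. This is an analogue of the linear discrepancy of \citet{lovasz1986}. Let $\gamma$ be the largest gap between consecutive elements of any $V_\omega$.

\begin{theorem}
\label{thm:approximate}
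Every task has a trainable, calibrated, $2W$-superior loss. Every trainable, calibrated, $r$-superior loss has $r\ge(W-\gamma)/2$.
\end{theorem}

\textit{Proof.} \textit{Upper bound.} Take $U=P$, and let $L(u)$ be the point of least Euclidean norm in $\{x\in P:x\le u\}$. A non-empty polyhedron is Lipschitz, in Hausdorff distance, in the right sides of its inequalities \citep{hoffman1952}. The minimiser is unique, so $L$ is continuous. No coordinate of $L(u)$ can be lowered within $P$. Hence $L(u)$ lies in the compact union $X$ of the bounded faces. Also $L(\ell_a)=\ell_a$, so $H(Q)=\min_a\ip{Q}{\ell_a}$.

To contract $N(Q,\varepsilon)$, first move $u$ linearly to $L(u)$; the map $L$ is constant along this segment. Then move linearly to a fixed $\ell_a$ with $a\in\Gamma(Q)$. This stays in $N(Q,\varepsilon)$, because $L(x)\le x$.

Choose $\eta>0$ so that no difference of costs lies in $(2W,2W+2\eta]$, and measure distances in the maximum norm. By compactness, applied to each of the finitely many families of faces, there is $\eta'>0$ with the following property. For every $x\in X$, the bounded faces within $\eta'$ of $x$ intersect in a non-empty face $F(x)$ within $\eta$ of $x$. Let $\delta(u)$ be a vertex of $F(L(u))$ within $W+\eta$ of $L(u)$. The choice of $\eta$ gives $2W$-superiority.

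For small $\varepsilon$ and $u\in N(Q,\varepsilon)$, the point $L(u)$ is within $\eta'$ of a minimiser of $\ip{Q}{\cdot}$ on $X$. The smallest face containing that minimiser is bounded, has only Bayes vertices, and contains $F(L(u))$. So the loss is calibrated.

\textit{Lower bound.} It suffices to take $x$ in the relative interior of a bounded face $F$ of dimension $n\ge1$, and find a vertex of $F$ within $2r+\gamma$ of $x$. Let positive $Q$ expose $F$. Let $B$ be a closed Euclidean ball about $0$ in the linear space parallel to $F$, so small that $Q+h$ is positive and $\Gamma(Q+h)\subseteq\Gamma(Q)$ for $h\in B$.

For $h\in\partial B$, some vertex $\ell_b$ of $F$ has $\ip{h}{\ell_b-x}<0$. So an action $a\in\Gamma(Q)$ with $\ip{h}{\ell_a-x}\ge0$ is not Bayes for $Q+h$. By Lemma~\ref{lem:regions} and compactness, there is $\varepsilon>0$ such that, for all $h\in B$,
\begin{equation}
N(Q+h,\varepsilon)\cap R_a\ne\emptyset\ \Longrightarrow\ a\in\Gamma(Q),\ \text{ and }\ip{h}{\ell_a-x}<0\text{ if }h\in\partial B .
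\label{eq:inward}
\end{equation}

We construct a continuous $\varphi:B\to U$ with $\varphi(h)\in N(Q+h,\varepsilon)$, by the usual induction over skeleta. Put $\zeta=\varepsilon/(2n+1)$. Triangulate $B$ so finely that $N(Q+h,s)\subseteq N(Q+h',s+\zeta)$ whenever $s\le\varepsilon$ and $h,h'$ share a simplex. This is possible because $H$ is uniformly continuous on $Q+B$, and $Q+h'\le(1+o(1))(Q+h)$ uniformly as the mesh shrinks. Send each vertex $h$ into $N(Q+h,\zeta)$. Suppose $\varphi(h)\in N(Q+h,(2k-1)\zeta)$ on the $(k-1)$-skeleton. The boundary of a $k$-simplex with vertex $h_0$ is then mapped into $N(Q+h_0,2k\zeta)$. By trainability we can extend within that set, which gives $\varphi(h)\in N(Q+h,(2k+1)\zeta)$ on the simplex.

Put $C(h)=\conv\{\ell_a-x:\varphi(h)\in R_a\}$. By \eqref{eq:inward}, $C(h)\subseteq F-x$, and $C$ has closed graph because the regions are closed. Apply Kakutani's theorem on $B\times(F-x)$ to
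\[
(h,z)\ \mapsto\ \Big(\arg\max_{h'\in B}\ip{h'}{z}\Big)\times C(h).
\]
A fixed point with $z\ne0$ would have $h\in\partial B$ and $\ip{h}{z}>0$, contrary to \eqref{eq:inward}. So $0\in C(h)$ for some $h$. Thus $x$ is a convex combination of vertices of $F$ whose regions share the point $\varphi(h)$.

Any two of these vertices differ by at most $2r+\gamma$ in every coordinate. Otherwise the open interval in Lemma~\ref{lem:pin}(ii) would have length greater than $\gamma$ and would contain a cost level. Hence each of them is within $2r+\gamma$ of $x$. $\square$

\subsection{Multi-label classification}

\begin{corollary}
For Hamming loss on $m\ge3$ labels, every trainable calibrated loss has an outcome $\omega$ and outputs $u,u'$ with $L(u',\omega)<L(u,\omega)$, although $\delta(u')$ makes at least $(m-2)/4$ more errors than $\delta(u)$.
\end{corollary}

\textit{Proof.} Under the uniform distribution all actions tie. The average of their cost vectors equals $m/2$ in every coordinate, while each cost vector has a zero coordinate. So $W\ge m/2$ and $\gamma=1$. Apply Theorem~\ref{thm:approximate} in the classwise reading, with $r$ just below $(m-2)/4$. $\square$

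The same proof applies to Kendall distance on $k\ge3$ items, with $m=\binom k2$.

\section{Relation to the published rules}
\label{sec:published}

\subsection{A penalty works for every cost matrix}

Let $S_{BS}$ be the sum-form Brier score, and let $\delta(p)\in\Gamma(p)$ be single-valued. The cost-matrix extension suggested by \citet{ahmadian2026} is
\[
S_\lambda(p,\omega)=S_{BS}(p,\omega)+\lambda\,\ell(\delta(p),\omega),\qquad\lambda\ge0 .
\]
The argument given there carries over. The second term is proper by the definition of a Bayes action, so the sum is strictly proper. Since $0\le S_{BS}\le2$, the sum is superior once $\lambda\kappa>2$. Every task therefore has a discontinuous superior rule. Theorem~\ref{thm:main} says exactly when the discontinuity can be removed while keeping propriety and calibration.

For $0$--$1$ loss with $c\ge3$, Corollary~\ref{cor:zeroone} shows that every calibrated valley-free loss scores some correct prediction strictly worse than some incorrect one. Its infimal penalty is thus positive. The values $(c-2)/(2c)$ and $\log(c/2)$ found by \citet{ahmadian2026} vanish at $c=2$, and no change of base within this class makes the penalty vanish at any larger $c$.

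\subsection{What continuity costs at ties}

The harmonic rule is strictly proper only away from ties. For $c\ge3$, every superior continuous proper scoring rule fails strict propriety at some tie. To see this, let $Q\in\Delta_c^\circ$ have $\Gamma(Q)=\{a,b\}$, and let $D$ be the support of $d=\ell_b-\ell_a$. The vectors supported on $D$ and orthogonal to $d$ form a space of dimension $|D|-1\ge1$. As $c\ge3$, it contains some $h$ that is not a multiple of $Q$. For small $t>0$, let $p$ be the normalisation of $Q+th$. Both $Q$ and $p$ lie in $R_{ab}$, so $\ip{h}{S(Q)}=\ip{h}{S(p)}$ by Lemma~\ref{lem:pin}(i). Propriety at $Q$ then gives $\ip{p}{S(Q)}\le\ip{p}{S(p)}$, although $p\ne Q$.

\section{Discussion}
\label{sec:discussion}

For a graded tree task, the harmonic rule can serve as both the training loss and the validation metric. In the pooled reading, and away from ties, rounding its value to the nearest cost level returns the realised cost. Cost is therefore a non-decreasing function of score. A checkpoint that minimises a given order statistic of the validation scores also minimises the same order statistic of the validation costs.

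For flat multi-class classification, a practitioner who wants consistency and superiority must accept either a discontinuity or a disconnected sublevel set. This supports the division of labour in \citet{ahmadian2026}, where cross-entropy does the training and a penalised rule does the selecting. For multi-label and ranking tasks, even an approximate ordering is limited: the misordering grows in proportion to the full range of the cost.

\section{Limitations}
\label{sec:limitations}

\subsection{The meaning of trainability}

Trainability concerns the conditional risk as a function of the model's output. It does not describe the landscape in the parameters of a particular network, and we report no experiments on the harmonic rule. That rule is defined on the open simplex, as the logarithmic score is, and we do not claim that it is differentiable at ties.

Outside classification tasks, trainability in Theorem~\ref{thm:main} cannot be weakened to being valley-free. Take top-$2$ error on three classes, written as $\ell_a=e_a$, where $a$ is the discarded class. Its tie graph is a triangle. Let $U$ be the triangle with vertices $2e_a-\mathbf1$ and centre $o$. For $x$ on its boundary and $t\in[0,1]$, put $L((1-t)o+tx)=\mathbf1+tx$, and decode by argmax. This loss is superior, with threshold $1$. It is calibrated, because its minimisers lie on the optimal vertices or sides of the triangle. For normalised $Q$, sublevel sets at levels above $1$ are star-shaped about $o$, and the others retract radially onto connected subsets of the boundary. We have not characterised all tasks with valley-free losses.

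\subsection{Remaining gaps}

Theorem~\ref{thm:convex} concerns $U=\R^d$; we have not classified convex losses on arbitrary convex domains. The bounds in Theorem~\ref{thm:approximate} differ by a factor of four and an additive term. All results assume finitely many outcomes and finitely many non-redundant actions.

\section{Conclusion}
\label{sec:conclusion}

A loss can be trainable, calibrated and superior exactly when the task is a graded direct sum of trees. In that case the harmonic rule achieves all three and is also a proper scoring rule. For every other task, no choice of output dimension or decoder avoids the conflict, and the rounding radius determines how closely it can be resolved, up to a constant factor and a cost gap.

\end{document}
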